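# Single parameter scaling for Cauchy disorder in one dimension: an optimal inequality and its cases of equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-channel sample in which independent Cauchy impurities, of arbitrary widths, are added to an arbitrary non-random background. Let $g$ be its conductance and $\ell=-\frac12\langle\ln g\rangle$. We prove that $\langle g^{-q/2}\rangle\le e^{\lambda(q)\ell}$ for $0<q<1$, where $\lambda(q)=\frac2\pi(1+q)\tan\frac{\pi q}2$. This function was known as the high-energy limit of the ratio of the generalized Lyapunov exponent to the Lyapunov exponent $\gamma_1$. It is thus an upper bound on that ratio at every energy and disorder strength, and we show that it cannot be lowered. For sequences of chains with $\ell$ bounded away from zero, we also find the cases of asymptotic equality. One angle-averaged moment of order $q\in\,]0,1[$ takes its universal value if and only if all of them do, and this happens if and only if an explicit non-random sequence of phases is locally equidistributed and boundary effects are negligible. For the Lloyd model the criterion is $\gamma_1\ll|\sin m\pi\mathcal N|$ for every integer $m\ge1$, where $\mathcal N$ is the integrated density of states. The band centre of that model shows that the inequality fails for $-1<q<0$.

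## I. Introduction

According to the single parameter scaling (SPS) hypothesis [1], the mean of the logarithm of the conductance of a disordered wire determines its whole distribution. In terms of the transfer matrix $M$ of a wire of length $L$, the generalized Lyapunov exponent (GLE)
$$\Lambda(q)=\lim_{L\to\infty}\frac1L\ln\langle\|M\|^q\rangle=\sum_{n\ge1}\frac{\gamma_n}{n!}q^n$$
should be the Lyapunov exponent $\gamma_1$ times a universal function of $q$. Cauchy disorder has long been a testing ground for this hypothesis, and the following is known.

- *The mean.* Averaging amounts to giving the potential an imaginary part, so $\gamma_1$ is known exactly [2].

- *The variance.* Deych, Lisyansky and Altshuler [3] computed $\gamma_2$ for the Lloyd lattice model. They found $\gamma_2\simeq2\gamma_1$ when $\gamma_1\ll\sin\pi\mathcal N$, where $\mathcal N$ is the integrated density of states, and proposed this as the criterion for SPS.

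- *The third cumulant.* Titov and Schomerus [4] evaluated $\gamma_3/\gamma_1$ for the same model. They found dips at commensurate energies which survive at weak disorder, although the criterion of [3] holds there.

- *The full GLE.* Texier [5] obtained by perturbation theory the high-energy limit
$$\frac{\Lambda(q)}{\gamma_1}\longrightarrow\lambda(q):=\frac2\pi(1+q)\tan\frac{\pi q}2,\qquad q\in\,]-3,1[.\tag{1}$$
Comtet, Texier and Tourigny [6] derived an exact secular equation for the GLE of the Schrödinger equation with homogeneous Cauchy white noise. They recovered (1) from it, and argued that (1) should be universal for potentials whose distribution has a $V^{-2}$ tail.

- *Inhomogeneous products.* Large deviation estimates and a central limit theorem are available in great generality [7], with model-dependent constants.

The secular equation of [6] is special to one homogeneous model. We ask what remains of (1) for an arbitrary sample with Cauchy disorder, with no small parameter. It survives as an optimal inequality, and the cases of equality give a necessary and sufficient criterion for the universal law.

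### A. A general chain with Cauchy disorder

A *chain* is a product
$$M=G_nN(v_n)G_{n-1}\cdots G_1N(v_1)G_0,\qquad N(v)=\begin{pmatrix}1&v\\0&1\end{pmatrix}.\tag{2}$$
The $G_j$ are arbitrary non-random matrices in $\mathrm{SL}(2,\mathbb R)$. The $v_j$ are independent, with densities $(b_j/\pi)/(v^2+b_j^2)$ and arbitrary widths $b_j>0$. This covers tight-binding and Kronig–Penney models at any real energy, on any fixed background, periodic or not. The matching to the leads is included in $G_0$ and $G_n$. The conductance and the *reduced length* are
$$g=\frac4{2+\operatorname{tr}M^{\mathrm T}M},\qquad \ell=-\frac12\langle\ln g\rangle .\tag{3}$$
For a homogeneous wire, $\ell/L\to\gamma_1$.

At finite length, the natural moment is averaged over the initial direction $u_\theta=(\cos\theta,\sin\theta)^{\mathrm T}$. Up to a shift of $\theta$, we have $\|Mu_\theta\|^2=g^{-1}|1+\sqrt{1-g}\,e^{2i\theta}|^2$. Parseval's identity gives
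$$\varphi_q:=\int_0^\pi\frac{d\theta}\pi\|Mu_\theta\|^q=g^{-q/2}\sum_{m\ge0}\binom{q/2}m^2(1-g)^m.\tag{4}$$
This is the Legendre function $P_{q/2}(2/g-1)$, so $\varphi_q=\varphi_{-2-q}$. For $q>-1$ the series is bounded. Hence $\varphi_q$, $g^{-q/2}$ and $\|M\|^q$ are comparable and define the same GLE. For $0<q<1$, the bound $|\binom{q/2}m|\le q/(2m)$ shows that the series is at most $1-\frac{q^2}4\ln g$. Since $\lambda(q)\ge q+q^2$, we get
$$g^{-q/2}\le\varphi_q\le g^{-q/2-q^2/4}\le g^{-\lambda(q)/2+q^2/4}.\tag{5}$$

### B. Main results

**Theorem 1.** *For every chain (2) and every $q\in\,]0,1[$,*
$$\langle g^{-q/2}\rangle\le\langle\varphi_q\rangle\le e^{\lambda(q)\,\ell}.\tag{6}$$
*The same holds for the equation $-\psi''+(U+V)\psi=E\psi$ on a bounded interval, where $U$ is real, non-random and integrable, $V$ is a Cauchy white noise and $E$ is any real energy.*

For homogeneous or periodic systems this gives $\Lambda(q)\le\lambda(q)\gamma_1$, where $\gamma_1$ is the *exact* Lyapunov exponent. The bound holds at band edges, in gaps and at strong disorder. Expansion at $q=0$ and Markov's inequality give, for a sample of any length,
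$$\operatorname{var}\ln g\le-4\langle\ln g\rangle,\qquad \operatorname{Prob}\{g\le e^{-2\xi\ell}\}\le e^{-\ell F_+(\xi)}\quad(\xi\ge1).\tag{7}$$
Here $F_+(\xi)=\sup_{0\le q<1}\{q\xi-\lambda(q)\}$ is the large deviation function found in [6] at high energy. On the insulating side, it is therefore a lower bound for the large deviation function of every such system.

To describe the cases of equality, replace each $v_j$ by $ib_j$. With $w=(i,1)^{\mathrm T}$, set
$$\begin{pmatrix}\Psi'_j\\\Psi_j\end{pmatrix}=N(ib_j)G_{j-1}\cdots N(ib_1)G_0\,w,\qquad \sigma_j=\frac12\ln\operatorname{Im}(\Psi_j'\Psi_j^*).\tag{8}$$
Thus $e^{2\sigma_j}$ is the current carried by a non-random complex wave. We shall see that $0=:\sigma_0<\sigma_1<\dots<\sigma_n=:S\le\ell$. Define the phase $\alpha(\sigma)=-\arg\Psi_j$ for $\sigma_{j-1}\le\sigma<\sigma_j$.

**Theorem 2.** *For a sequence of chains with $\ell$ bounded away from zero, the following are equivalent.*

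*(a) $\ell^{-1}\ln\langle\varphi_q\rangle\to\lambda(q)$ for one value of $q\in\,]0,1[$.*

*(b) $\ell^{-1}\ln\langle\varphi_q\rangle\to\lambda(q)$ for every $q\in\,]-3,1[$, where $\lambda(-1)=-4/\pi^2$.*

*(c) $S/\ell\to1$ and, for every integer $m\ge1$,*
$$\sup_f\frac1S\left|\int_0^Sf(\sigma)\,e^{2im\alpha(\sigma)}d\sigma\right|\longrightarrow0,\tag{9}$$
*where the supremum is over complex Lipschitz functions with $|f|\le1$ and $|f'|\le1$.*

Condition (9) says that, along most of the sample, the phase equidistributes modulo $\pi$ within a small fraction of a localization length.

The criterion becomes explicit for the Lloyd model $-\psi_{j+1}+v_j\psi_j-\psi_{j-1}=E\psi_j$ with common width $b$. In that model, $\gamma_1>0$ and $\mathcal N\in\,]0,1[$ are given by [2,3]
$$2\cosh(\gamma_1+i\pi\mathcal N)=-E+ib.\tag{10}$$

**Theorem 3.** *(i) Fix $q\in\,]0,1[$. Along a sequence of parameters $(E,b)$ of the Lloyd model, $\Lambda(q)/\gamma_1\to\lambda(q)$ if and only if*
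$$|\sin m\pi\mathcal N|/\gamma_1\longrightarrow\infty\quad\text{for every integer }m\ge1.\tag{11}$$
*In particular, fix $E=-2\cos k$ with $0<k<\pi$, and let $b\to0$. Then $\Lambda(q)/\gamma_1\to\lambda(q)$ if $k/\pi$ is irrational, and $\limsup\Lambda(q)/\gamma_1<\lambda(q)$ if $k/\pi$ is rational.*

*(ii) For $E=0$ and $q\in\,]-1,0[$, we have $\liminf_{b\to0}\Lambda(q)/\gamma_1>\lambda(q)$.*

So $\lambda(q)$ cannot be lowered in (6) for any $q$, and (6) does not extend to $]-1,0[$. For $q\ge1$ the moments are infinite. The criterion of [3] is the case $m=1$ of (11), and the anomalies of [4] occur where a condition with $m\ge2$ fails.

### C. Outline

Section II expresses $\ell$ through two points of the upper half-plane. Section III introduces an invariant bilinear form. Theorems 1, 2 and 3 are proved in Sections IV, V and VI. The Appendix computes the Fourier coefficients used along the way.

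## II. Warm-up: the reduced length

We switch on each impurity gradually, by viewing $v_j$ as the value at time $b_j$ of a Cauchy process. A parameter $\tau$ runs successively through $[0,b_1],\dots,[0,b_n]$, and the $G_j$ act before, between and after these intervals. The labels "in" and "out" mean before $G_0$ and after $G_n$.

Matrices act on the upper half-plane by Möbius maps. We define two non-random points $\zeta_\pm=x_\pm+iy_\pm$, both transported by the $G_j$:

- $\zeta_-$ equals $i$ at the entrance, and $d\zeta_-/d\tau=i$ within an impurity;
- $\zeta_+$ equals $i$ at the exit, and $d\zeta_+/d\tau=-i$ within an impurity.

Both remain in the upper half-plane. If $d$ is their hyperbolic distance, put
$$C=\cosh^2\frac d2=\frac{|\zeta_--\zeta_+^*|^2}{4y_-y_+},\qquad I_\pm=\int\frac{d\tau}{y_\pm},\tag{12}$$
where the integral extends over the whole chain. We claim that
$$2\ell=I_-+\ln C_{\rm out}=I_++\ln C_{\rm in},\qquad I_-=2S.\tag{13}$$

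To prove this, write $X\wedge X'=X_1X_2'-X_2X_1'$. A direct calculation gives $g^{-1/2}=\frac12|Mw\wedge w^*|$. If all $\operatorname{Im}v_j\ge0$, then $Mw=\Psi\,(\zeta,1)^{\mathrm T}$ with $\Psi\neq0$ and $\operatorname{Im}\zeta>0$. So $Mw\wedge w^*=\Psi(\zeta+i)$ does not vanish. It is affine in each $v_j$, and $\langle\ln|v_j-z|\rangle=\ln|ib_j-z|$ for $\operatorname{Im}z<0$. We may therefore compute $\ell$ by setting $v_j=ib_j$, which is Lloyd's argument [2].

Let $W=\Psi\,(\zeta_-,1)^{\mathrm T}$ be the resulting complex wave, which interpolates (8). Its current $e^{2\sigma}=|\Psi|^2y_-$ starts from $1$ and is preserved by the $G_j$. Within an impurity $\Psi$ is constant, so
$$d\sigma=\frac{d\tau}{2y_-}.$$
Hence $I_-=2S$, and at the exit $e^{2\ell}=\frac14|\Psi|^2|\zeta_-+i|^2=e^{2S}C_{\rm out}$.

Finally, $C$ is preserved by the $G_j$, and $\zeta_--\zeta_+^*$ is constant within an impurity. Thus $d\ln C/d\tau=1/y_+-1/y_-$, which completes the proof of (13). This identity is a finite-length version of the relation between the Lyapunov exponent and the Weyl functions [8].

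## III. The moment as an invariant bilinear form

In this section and the next, $q\in\,]0,1[$ is fixed and $\lambda=\lambda(q)$.

### A. A form of Lorentzian signature

We extend a function $f$ on $\mathbb R/\pi\mathbb Z$ to the punctured plane by $f(ru_\theta)=|r|^qf(\theta)$. A random vector $X$ with $\langle\|X\|^q\rangle<\infty$ then defines a finite measure on $\mathbb R/\pi\mathbb Z$ by $\mu(f)=\langle f(X)\rangle$. We call $\mu$ the *state* of $X$. For independent $X,X'$ with states $\mu,\mu'$, set
$$B(\mu,\mu')=\frac1{\kappa_q}\langle|X\wedge X'|^q\rangle,\qquad\kappa_q=\int_0^\pi\frac{d\theta}\pi\sin^q\theta.\tag{14}$$
This symmetric bilinear form is invariant under $\mathrm{SL}(2,\mathbb R)$, and its kernel is $|\sin(\theta-\theta')|^q/\kappa_q$. With $\chi_m(\theta)=e^{2im\theta}$, we have the classical Fourier series
$$\frac{|\sin\theta|^q}{\kappa_q}=\sum_{m\in\mathbb Z}\beta_m\chi_m(\theta),\qquad\beta_m=\prod_{j=0}^{|m|-1}\frac{j-q/2}{j+1+q/2}.\tag{15}$$
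Here $\beta_0=1$, and all the other $\beta_m$ are negative. This Lorentzian signature is well known in representation theory; see [9] and the references therein.

Let $e_i=d\theta/\pi$ be the uniform state, so that $B(\mu,e_i)=\mu(1)$. It is invariant under rotations, so we can define $e_\zeta=Ge_i$ for any $G$ that maps $i$ to $\zeta$. By (15),
$$B(\mu,\mu)=\sum_m\beta_m|\mu(\chi_m)|^2\le\mu(1)^2.$$
By invariance, it follows that
$$B(\mu,\mu)\le B(\mu,e_\zeta)^2\quad\text{for every }\zeta.\tag{16}$$
Also $B(Me_i,e_i)=\varphi_q$. In particular, $B(e_{\zeta_-},e_{\zeta_+})$ is the function (4) evaluated at $g=1/C$. We denote it by $\varphi_q[C]$.

### B. The form in Fourier space

As in [5,6], we take the Fourier transform in the Riccati variable $z=X_1/X_2$. For a state without atoms, let $\hat\mu(s)=\langle|X_2|^qe^{-isz}\rangle$. Since $|z|^q$ is a positive multiple of $\int_0^\infty(1-\cos sz)s^{-1-q}ds$, there is a constant $a_q>0$ such that
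$$B(\mu,\mu')=a_q\int_0^\infty\frac{ds}{s^{1+q}}\Big[\hat\mu(0)\hat\mu'(0)-\operatorname{Re}\,\hat\mu(s)\hat\mu'(s)^*\Big].\tag{17}$$
An impurity of width $\tau$ turns $\mu$ into a state $\mathcal P_\tau\mu$ with transform $e^{-\tau|s|}\hat\mu(s)$. We set
$$\Phi[\mu](s)=\sqrt{a_q}\,s^{-q/2}\hat\mu(s),$$
and use the real scalar product $(f_1,f_2)=\operatorname{Re}\int_0^\infty f_1f_2^*\,ds$, with norm $\|\cdot\|_2$.

For $\zeta=x+iy$, the function $\hat e_\zeta$ is the Fourier transform of $\pi^{-1}y^{1+q/2}|z-\zeta|^{-2-q}$. Put $\nu=(1+q)/2$. By Basset's integral for the Macdonald function [10, 8.432.5], there is a constant $c_q>0$ such that $\Phi[e_\zeta]=\Phi_\zeta$, where
$$\begin{aligned}\Phi_\zeta(s)&=e^{-ixs}\phi(ys),&\phi(t)&=c_q\sqrt t\,K_\nu(t),\\ \tilde\Phi_\zeta(s)&=e^{-ixs}\tilde\phi(ys),&\tilde\phi(t)&=c_q\sqrt t\,K_{1-\nu}(t).\end{aligned}\tag{18}$$
The second line defines a companion function. Both functions are square integrable, and $0<\tilde\phi<\phi$. The recurrence relations for $K_\nu$ give
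$$\phi'=-\tilde\phi-\frac q{2t}\phi,\qquad\tilde\phi'=-\phi+\frac q{2t}\tilde\phi.\tag{19}$$
Differentiating (17), we obtain
$$\begin{aligned}\partial_\tau B(\mathcal P_\tau\mu,\mu')&=\big(\Phi[\mathcal P_\tau\mu],\Phi[\mu']\big)\qquad(\tau>0),\\ \partial_yB(\mu,e_\zeta)&=\big(\Phi[\mu],\tilde\Phi_\zeta\big)-\frac q{2y}B(\mu,e_\zeta).\end{aligned}\tag{20}$$
The integrands of these scalar products are $O(s^{-q})$ at zero and decay exponentially, which justifies the differentiation. Moreover, $B(\mathcal P_\tau\mu,\mu')$ is continuous at $\tau=0$.

By the first line of (20), $\|\Phi_i\|_2^2$ is the initial growth rate of $(\mathcal P_\tau e_i)(1)$. This rate is the coefficient $h_0=\lambda/2$ computed in the Appendix. By scaling,
$$\|\Phi_\zeta\|_2^2=\frac\lambda{2y}.\tag{21}$$

### C. Two inequalities for Macdonald functions

**Lemma.** *Let $\zeta_\pm$ be any two points of the upper half-plane, and write $\Phi_\pm=\Phi_{\zeta_\pm}$ and $\tilde\Phi_\pm=\tilde\Phi_{\zeta_\pm}$. Then*
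$$\|\tilde\Phi_--\tilde\Phi_+\|_2\le\|\Phi_--\Phi_+\|_2,\tag{22}$$
$$(\Phi_-+\tilde\Phi_-,\ \Phi_+-\tilde\Phi_+)\ge0.\tag{23}$$

*Proof.* By scaling we may take $y_\pm=e^{\pm\eta}$. With $x=x_+-x_-$,
$$\|\Phi_--\Phi_+\|_2^2=\int_0^\infty[\phi(y_-s)-\phi(y_+s)]^2ds+2\int_0^\infty\phi(y_-s)\phi(y_+s)(1-\cos xs)\,ds.$$
The second term does not increase when $\phi$ is replaced by $\tilde\phi$. For the first term we use [10, 6.521.3]:
$$\int_0^\infty sK_\nu(as)K_\nu(bs)\,ds=\frac{\pi}{2\sin\pi\nu}\,\frac{(a/b)^\nu-(b/a)^\nu}{a^2-b^2}\qquad(0<\nu<1).$$
The first term therefore equals
$$\frac{\pi c_q^2}{\sin\pi\nu}\Big[\nu\cosh\eta-\frac{\sinh2\nu\eta}{\sinh2\eta}\Big].$$
Subtracting the same expression with $1-\nu$ in place of $\nu$ leaves
$$\frac{\pi c_q^2}{\sin\pi\nu}\Big[q\cosh\eta-\frac{\sinh q\eta}{\sinh\eta}\Big].$$
This is non-negative, because $\sinh q\eta/\sinh\eta\le q$. This proves (22).

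For (23), set $u=\phi+\tilde\phi$ and $v=\phi-\tilde\phi$. Both are positive and vanish at infinity. By (19), $-u'=u+qv/(2t)$ and $v'=v-qu/(2t)$. The second equation integrates to
$$v(t)=\frac q2\int_0^\infty e^{-t'}\,\frac{u(t+t')}{t+t'}\,dt'.$$
The first equation shows that $u$ decreases, and the integral then shows that $v$ decreases. Hence $-u'$ decreases, so $u$ is convex. A product of positive, decreasing, convex functions has the same three properties. So $u(t)/t$ is convex, and therefore $v$ is convex.

It follows that $u(y_-s)\,v(y_+s)$ is positive, decreasing, convex and integrable. By Pólya's criterion, its cosine transform is non-negative. The value of this transform at $x$ is the left-hand side of (23). ∎

## IV. Proof of the inequality

Let $X$ be uniform on the unit circle at the entrance, independently of the disorder. Propagate it along the chain, and let $\mu$ be its running state. This state has no atoms, so $B(\mu,\mu)>0$. We follow the functional
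$$\mathcal F=\ln\frac{B(\mu,e_{\zeta_-})\,B(\mu,e_{\zeta_+})}{\sqrt{B(\mu,\mu)}}.\tag{24}$$
The use of a forward and a backward trial state is in the spirit of the Dirichlet principle for non-reversible Markov chains [11].

The functional is unchanged by the $G_j$, and this is why the background can be arbitrary. At the entrance, $\mu=e_{\zeta_-}=e_i$. At the exit, $B(\mu,e_{\zeta_+})=\langle\varphi_q\rangle$. Using (16), we get
$$\mathcal F_{\rm in}=\ln\varphi_q[C_{\rm in}],\qquad\mathcal F_{\rm out}\ge\ln\langle\varphi_q\rangle.$$

### A. Growth within an impurity

Put
$$f=\frac{\Phi[\mu]}{\sqrt{B(\mu,\mu)}},\qquad r_\pm=\frac{\sqrt{B(\mu,\mu)}}{B(\mu,e_{\zeta_\pm})},\qquad A_-=\Phi_-+\tilde\Phi_-,\qquad A_+=\Phi_+-\tilde\Phi_+.$$
By (16), $0<r_\pm\le1$. Since $dy_\pm/d\tau=\mp1$, the rules (20) give
$$\frac{d\mathcal F}{d\tau}=(f,\ r_-A_-+r_+A_+)-\|f\|_2^2+\frac q2\Big(\frac1{y_+}-\frac1{y_-}\Big).$$
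Completing the square eliminates the unknown $f$: the first two terms add up to at most $\frac14\|r_-A_-+r_+A_+\|_2^2$. By (23), $(A_-,A_+)\ge0$, so
$$\|r_-A_-+r_+A_+\|_2^2\le\|A_-+A_+\|_2^2-(1-r_-^2)\|A_-\|_2^2.$$
Here $\|A_-\|_2^2\ge\|\Phi_-\|_2^2=\lambda/(2y_-)$.

Next, $A_-+A_+=(\Phi_-+\Phi_+)+(\tilde\Phi_--\tilde\Phi_+)$. By (22), the parallelogram law and (21),
$$\|\Phi_-+\Phi_+\|_2^2+\|\tilde\Phi_--\tilde\Phi_+\|_2^2\le2\|\Phi_-\|_2^2+2\|\Phi_+\|_2^2=\frac\lambda{y_-}+\frac\lambda{y_+}.$$
Altogether,
$$\frac{d\mathcal F}{d\tau}\le\frac\lambda4\Big(\frac1{y_-}+\frac1{y_+}\Big)+\Omega-\frac\lambda{8y_-}(1-r_-^2),\tag{25}$$
where
$$\Omega=\frac12(\Phi_-+\Phi_+,\ \tilde\Phi_--\tilde\Phi_+)+\frac q2\Big(\frac1{y_+}-\frac1{y_-}\Big).$$
The term $\Omega$ depends only on $\zeta_-$ and $\zeta_+$, and it changes sign when they are exchanged.

### B. Reading the chain in both directions

Integrating (25) along the chain gives
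$$\ln\langle\varphi_q\rangle\le\ln\varphi_q[C_{\rm in}]+\frac\lambda4(I_-+I_+)+\int\Omega\,d\tau-\frac\lambda4\int_0^S(1-r_-^2)\,d\sigma.$$
The inverse $M^{-1}=G_0^{-1}N(-v_1)\cdots N(-v_n)G_n^{-1}$ is also a chain, with the same conductance. Its two points are those of $M$, exchanged and traversed backwards. We apply the last inequality to it and drop the final, non-positive term:
$$\ln\langle\varphi_q\rangle\le\ln\varphi_q[C_{\rm out}]+\frac\lambda4(I_-+I_+)-\int\Omega\,d\tau.$$

In the half-sum of these two bounds, $\Omega$ cancels. By (13), $I_-+I_+=4\ell-\ln C_{\rm in}-\ln C_{\rm out}$ and $\ln C_{\rm out}=2(\ell-S)$. By (5), $\ln\varphi_q[C]\le(\lambda/2-q^2/4)\ln C$. We conclude that
$$\lambda\ell-\ln\langle\varphi_q\rangle\ \ge\ \frac{q^2}4(\ell-S)+\frac\lambda8\int_0^S(1-r_-^2)\,d\sigma.\tag{26}$$
Both terms on the right are non-negative. This proves (6) for chains.

### C. Cauchy white noise

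Let $V=\mathcal W'$, where $\mathcal W$ is a Cauchy process of strength $c$. Divide the interval into $n$ equal cells, and concentrate each increment of $\mathcal W$ at the right end of its cell. This produces a chain.

In the variables $(\psi'-\mathcal W\psi,\psi)$, the Schrödinger equation is a linear system whose coefficients involve $\mathcal W$, $\mathcal W^2$ and $U-E$. Almost surely, the step approximations of $\mathcal W$ are uniformly bounded, converge almost everywhere, and are exact at the end points. So the transfer matrices converge almost surely.

The same argument applies to $\mathcal W(x)=icx$, so the reduced lengths remain bounded. Applying (6) with a larger exponent $q'<1$ then gives uniform integrability of $\varphi_q$ and of $\ln g$. Hence (6) passes to the limit, and Theorem 1 is proved. ∎

Two remarks put the result in context.

- For the model of [6], we get $\Lambda(q)\le\lambda(q)\operatorname{Im}\sqrt{E+ic}$ at every energy. The exact cumulants found there satisfy $\gamma_2/\gamma_1=\theta_c\cot(\theta_c/2)$ with $\theta_c=\arg(E+ic)$. This is less than $2$, as (7) requires.

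- For disorder of finite variance, the SPS value $\gamma_2/\gamma_1=1$ is not an upper bound. Schomerus and Titov [12] found $\gamma_2/\gamma_1\simeq1.047$ at the band centre of the Anderson model.

## V. The cases of equality

### A. A moving frame

In this subsection, $q$ is any number in $[-1,1[$. Let $R_\alpha$ be the rotation by $\alpha$. Let $T_\zeta\in\mathrm{SL}(2,\mathbb R)$ be the triangular matrix with positive diagonal that acts as $z\mapsto yz+x$. Along the chain, put
$$\Theta=R_\alpha T_{\zeta_-}^{-1},\qquad\alpha=-\arg\Psi,\qquad Y=\Theta X.$$
Since $T_\zeta w=y^{-1/2}(\zeta,1)^{\mathrm T}$ and $R_\alpha w=e^{i\alpha}w$, we have $\Theta W=e^\sigma w$. This relation determines the real matrix $\Theta$. Hence $\Theta$ becomes $\Theta G_j^{-1}$ across $G_j$, and $Y$ changes only within the impurities.

Within an impurity, $\alpha$ is constant. When $\sigma$ increases by $\delta$, the second component of $R_\alpha^{-1}Y$ is multiplied by $e^\delta$. Its Riccati variable $z$ becomes $e^{-2\delta}z+(1-e^{-2\delta})v$, where $v$ is an independent Cauchy variable of unit width. On the function $F(z)=f\big((z,1)^{\mathrm T}\big)$, the generator of this evolution is
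$$\mathcal A=q-2z\partial_z+2\mathcal D,\tag{27}$$
where $\mathcal D$ is the generator of the Cauchy process. The Appendix establishes two facts:

- each $\omega_m:=\mathcal A\chi_m$ is a continuous function on $\mathbb R/\pi\mathbb Z$;
- the means $\bar\omega_m$ of these functions satisfy $\bar\omega_0=\lambda(q)$ and, when $0<q<1$, $\bar\omega_m\ne0$ for all $m$.

Let $Z_\sigma=\langle\|Y\|^q\rangle$, and let $p_\sigma$ be the state of $Y$ divided by its mass $Z_\sigma$. Dynkin's formula gives
$$\begin{aligned}\frac d{d\sigma}\ln Z_\sigma&=p_\sigma\big(\omega_0(\cdot-\alpha)\big),\\ \frac d{d\sigma}p_\sigma(\chi_m)&=e^{2im\alpha}p_\sigma\big(\omega_m(\cdot-\alpha)\big)-p_\sigma(\chi_m)\,p_\sigma\big(\omega_0(\cdot-\alpha)\big).\end{aligned}\tag{28}$$
The moments are finite by Gronwall's lemma, because $\omega_0$ is bounded. Initially $Z_0=1$ and $p_0$ is uniform. By (28), $p_\sigma(\chi_m)$ is a Lipschitz function of $\sigma$, with a constant $L_m$ that does not depend on the chain.

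### B. From one moment to the phases

Assume (a), and work with the corresponding $q\in\,]0,1[$. Since $\Theta$ maps $\zeta_-$ to $i$, Equation (15) gives
$$1-r_-^2=\sum_{m\ne0}|\beta_m|\,|p_\sigma(\chi_m)|^2.$$
The left-hand side of (26) is $o(\ell)$. Hence $S/\ell\to1$ and, by the Cauchy–Schwarz inequality,
$$\int_0^S|p_\sigma(\chi_m)|\,d\sigma=o(S)\qquad(m\neq0).\tag{29}$$

Approximate $\omega_m$ uniformly by trigonometric polynomials. Then (28) and (29) yield, for $m\ge1$,
$$\frac d{d\sigma}p_\sigma(\chi_m)=\bar\omega_me^{2im\alpha}+\varepsilon(\sigma),\qquad\int_0^S|\varepsilon|\,d\sigma=o(S).$$
Multiply by a test function $f$ as in (9) and integrate by parts. Uniformly in $f$,
$$\Big|\bar\omega_m\int_0^Sfe^{2im\alpha}d\sigma\Big|\le|p_S(\chi_m)|+o(S).$$
The function $p_\sigma(\chi_m)$ is Lipschitz and vanishes at $\sigma=0$, so
$$|p_S(\chi_m)|^2\le2L_m\int_0^S|p_\sigma(\chi_m)|\,d\sigma=o(S).$$
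As $S$ is eventually bounded away from zero, this gives $|p_S(\chi_m)|=o(S)$. Since $\bar\omega_m\neq0$, we obtain (c).

### C. From the phases to all the moments

Assume (c), and take any $q\in[-1,1[$. In the first equation of (28), approximate $\omega_0$ uniformly by trigonometric polynomials with the same mean $\lambda(q)$. Each non-constant term contributes to $\ln Z_S$ a multiple of
$$\int_0^Sp_\sigma(\chi_m)\,e^{-2im\alpha}d\sigma.$$
This is $o(S)$ by (9) and its complex conjugate, because $p_\sigma(\chi_m)$ is bounded and uniformly Lipschitz. Hence $\ln Z_S=\lambda(q)S+o(S)$.

At the exit, (13) gives
$$\ln\|\Theta^{\pm1}\|=\tfrac12d_{\rm out}=\operatorname{arccosh}e^{\ell-S}\le\ell-S+\sqrt{2(\ell-S)}=o(\ell).$$
Therefore $\ln\langle\varphi_q\rangle=\ln Z_S+o(\ell)=\lambda(q)\ell+o(\ell)$. Both $\varphi_q$ and $\lambda(q)$ are invariant under $q\mapsto-2-q$, so (b) follows. Since (b) implies (a), Theorem 2 is proved. ∎

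## VI. Application: the Lloyd model

### A. The criterion for the universal law

The transfer matrix of one site is $N(v_j)G$, with $G=\begin{pmatrix}-E&-1\\1&0\end{pmatrix}$. Let $\zeta=e^{\gamma_1+i\pi\mathcal N}$. By (10), $(\zeta,1)^{\mathrm T}$ is an eigenvector of $N(ib)G$ with eigenvalue $\zeta$. Consider the chain
$$M=T_\zeta^{-1}N(v_n)G\cdots N(v_1)G\,T_\zeta.$$
The two end factors do not affect the GLE. We have $\Psi_j=\zeta^j/\sqrt{\operatorname{Im}\zeta}$ and $C_{\rm out}=1$. Thus
$$\sigma_j=j\gamma_1,\qquad S=\ell=n\gamma_1,\qquad\alpha=-j\pi\mathcal N\ \text{ on the $j$-th interval}.$$
We show that (9) is equivalent to (11) whenever $\ell$ is bounded away from zero.

The primitive $\int_0^\sigma e^{2im\alpha}$ is bounded by $2\gamma_1/|\sin m\pi\mathcal N|$. So (11) implies (9), by integration by parts.

Conversely, assume (9). On each interval, take for $f$ the product of $e^{-2i\alpha}$ and a tent function of height $\min(1,\gamma_1/2)$. This shows that $\gamma_1\to0$. Suppose now that (11) fails for some $m$. Along a subsequence we then have $m\pi\mathcal N\equiv\epsilon\pmod\pi$, with $|\epsilon|\le K\gamma_1$ for a constant $K$. It follows that
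$$e^{2im\alpha(\sigma)}=e^{-2i\epsilon\sigma/\gamma_1}\big(1+O(\gamma_1)\big)$$
uniformly in $\sigma$. The test function $e^{2i\epsilon\sigma/\gamma_1}/(1+2K)$ contradicts (9).

Given a sequence $(E,b)$, choose the lengths $n$ so large that $\ell\ge1$ and $\ell^{-1}\ln\langle\varphi_q\rangle-\Lambda(q)/\gamma_1\to0$. Theorem 2 then gives the equivalence stated in Theorem 3(i).

Now fix $E=-2\cos k$ and let $b\to0$. Equation (10) gives $\gamma_1\to0$ and $\cos k=\cosh\gamma_1\cos\pi\mathcal N$, so $\pi\mathcal N=k+O(\gamma_1^2)$. If $k/\pi$ is irrational, (11) holds. If $mk\in\pi\mathbb Z$, then $\sin m\pi\mathcal N=O(\gamma_1^2)$, and (11) fails along every sequence $b\to0$. Together with Theorem 1, this gives the strict inequality and completes the proof of (i).

For irrational $k/\pi$, we may also let $n\gamma_1$ tend to any prescribed positive value. The second inequality in (6) is therefore sharp at every reduced length.

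### B. Negative moments at the band centre

Let $-1<q<0$. The kernel of $B$ is still integrable, and now all the $\beta_m$ are positive. So $B$ is an invariant scalar product on measures with bounded density, and we work in the completion of this space.

At $E=0$ we have $G^{-1}=-G$, and $-G$ acts on states in the same way as $G$. Hence $G$ is a self-adjoint isometry. The $\mathcal P_\tau$ are self-adjoint contractions, because $N(v)$ and its inverse have the same law. So $\mathcal T=\mathcal P_{b/2}G\,\mathcal P_{b/2}$ is self-adjoint.

Take $\mu=(1+\epsilon\cos4\theta)\,d\theta/\pi$ with $|\epsilon|<1$. The spectral theorem and Jensen's inequality give
$$\left[\frac{B(\mu,\mathcal T\mu)}{B(\mu,\mu)}\right]^{2n}\le\frac{B(\mu,\mathcal T^{2n}\mu)}{B(\mu,\mu)}\le4B(e_i,\mathcal T^{2n}e_i).$$
The last step uses $0\le\mu\le2e_i$ and $B(\mu,\mu)\ge1$. The quantity $B(e_i,\mathcal T^{2n}e_i)$ is $\langle\varphi_q\rangle$ for a Lloyd chain with an impurity of width $b/2$ at each end. These two impurities change the moment by a bounded factor, since $\langle\|N(v)\|^{|q|}\rangle<\infty$. Hence
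$$e^{\Lambda(q)}\ge B(\mu,\mathcal T\mu)/B(\mu,\mu).$$

Let $\rho(\tau)=B(\mu,\mathcal P_\tau\mu)$. By the Appendix, it is differentiable at $0$, with
$$\rho(0)=1+O(\epsilon^2),\qquad\rho'(0)=h_0+2\epsilon h_2+O(\epsilon^2).$$
Put $\delta=\mathcal P_{b/2}\mu-\mu$. Since $G\mu=\mu$,
$$B(\mu,\mathcal T\mu)=\rho(0)+2[\rho(b/2)-\rho(0)]+B(\delta,G\delta).$$
The last term is at most $B(\delta,\delta)=\rho(b)-2\rho(b/2)+\rho(0)=o(b)$ in absolute value. As $\gamma_1\sim b/2$, we find
$$\liminf_{b\to0}\frac{\Lambda(q)}{\gamma_1}\ge\frac{2\rho'(0)}{\rho(0)}=\lambda(q)+4\epsilon h_2+O(\epsilon^2).$$
By (A3), $h_2=-q\lambda(q)/[6(4+q)]\ne0$. A small $\epsilon$ of the same sign as $h_2$ proves (ii). ∎

## VII. Conclusion

For $0<q<1$, the function $\lambda(q)$ of [5,6] is the supremum of $\ell^{-1}\ln\langle\varphi_q\rangle$ over all single-channel chains with independent Cauchy disorder. A background potential, commensurability or strong disorder can only lower this ratio. For chains with $\ell$ bounded away from zero, reaching the supremum at one value of $q$ forces the universal law at all values. Whether it is reached can be read off from one non-random complex wave.

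The proofs use the exact Cauchy law, through (13), and the restriction to one channel, through (16). We do not know whether (6) has an analogue for wires with several channels. The optimal upper bound for $-1<q<0$ also remains open; Theorem 3 shows that it is strictly larger than $\lambda(q)$.

## Appendix: the Cauchy generator on the projective line

Let $-1\le q<1$. A smooth function $f$ on $\mathbb R/\pi\mathbb Z$ corresponds to $F(z)=(1+z^2)^{q/2}f(\theta)$, with $z=\cot\theta$. It satisfies $F^{(j)}(z)=O(|z|^{q-j})$ at infinity. The generator of the Cauchy process is
$$\mathcal DF(z)=\frac1\pi\int_0^\infty\frac{F(z+v)+F(z-v)-2F(z)}{v^2}\,dv.$$
Splitting the integral at $v=|z|/2$ gives $\mathcal DF(z)=O(|z|^{q-1}\ln|z|)$. So $\mathcal Df$ is continuous on $\mathbb R/\pi\mathbb Z$ and vanishes at $\theta=0$. The other part of (27) acts by
$$(q-2z\partial_z)\chi_m=(-q\cos2\theta+2im\sin2\theta)\chi_m.\tag{A1}$$
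Hence $\omega_m$ is continuous. The mean of (A1) is $-1-q/2$ for $m=\pm1$, and zero otherwise.

*The function $h=\mathcal D\chi_0$.* Let $|q|<1$ and $F(z)=(1+z^2)^{q/2}$. Then $\mathcal DF=H'$, where
$$H(z)=\frac1\pi\,\mathrm{PV}\!\int\frac{F(z')}{z'-z}\,dz',\qquad H'(z)=\frac1\pi\,\mathrm{PV}\!\int\frac{F'(z')}{z'-z}\,dz'.$$
The principal values are also taken symmetrically at infinity. We have
$$\frac{(1+z^2)F'(z')-qzF(z')}{z'-z}=q\,(1-zz')\,(1+z'^2)^{q/2-1}.$$
Integrating over $z'$ gives $(1+z^2)H'-qzH=q\kappa_{-q}$. Since $H(0)=0$,
$$H(z)=q\kappa_{-q}F(z)\int_0^z(1+z'^2)^{-1-q/2}dz'.$$
Therefore, for $0<\theta<\pi$,
$$h(\theta)=\frac{H'}F=q\kappa_{-q}\Big[\frac q2\sin2\theta\int_\theta^{\pi/2}\sin^q\theta'\,d\theta'+\sin^{2+q}\theta\Big].\tag{A2}$$

*Its Fourier coefficients.* We have $\kappa_q=\Gamma(\frac{1+q}2)/[\sqrt\pi\,\Gamma(1+\frac q2)]$, so the reflection formula gives $q\kappa_q\kappa_{-q}=\lambda/(1+q)$. Put $t_m=(1-\beta_m)/m$ for $m\ne0$, and $t_0=0$. Integrating (15) term by term shows that the integral in (A2) equals $\kappa_q\sum_{m\ge1}t_m\sin2m\theta$. The coefficients $h_m=h_{-m}=\int_0^\pi h\chi_m\,d\theta/\pi$ are thus
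$$h_m=\frac\lambda{1+q}\Big[\frac q8(t_{m+1}-t_{m-1})+\frac14(2\beta_m-\beta_{m+1}-\beta_{m-1})\Big].$$
With $(m+1+q/2)\beta_{m+1}=(m-q/2)\beta_m$, this reduces to
$$h_0=\frac\lambda2,\qquad h_1=-\frac\lambda{2(2+q)},\qquad h_m=\frac{\lambda\,(2+q)(\beta_1-\beta_m)}{4(1+q)(m^2-1)}\quad(m\ge2).\tag{A3}$$
For $q\neq0$ none of these vanishes, because $|\beta_m|$ is strictly decreasing for $m\ge0$.

*The means $\bar\omega_m$.* Equations (A1) and (A3) give $\bar\omega_0=2h_0=\lambda(q)$. This extends to $q=-1$ by dominated convergence.

Now let $0<q<1$. Since $\mathcal P_\tau$ is symmetric for $B$,
$$\beta_m\,(\mathcal P_\tau e_i)(\chi_m)=B(\mathcal P_\tau e_i,\chi_me_i)=\big(\mathcal P_\tau(\chi_me_i)\big)(1).$$
Differentiating at $\tau=0$ shows that $\mathcal D\chi_m$ has mean $h_m/\beta_m$. Hence
$$\bar\omega_{\pm1}=\frac\lambda q-1-\frac q2\ge\frac q2>0,\qquad\bar\omega_m=\frac{2h_m}{\beta_m}\neq0\quad(|m|\ge2).$$
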